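# Boosting Random Forests to Find Pure Interactions; What the Second Forest Learns from the Noise in the First

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-step boosted forest adds to a random forest a second forest fitted to its residuals. We ask whether the second forest can find a signal that no tuning of the first can find, and we show that it can. With $d$ binary features, a forest of CART trees needs $2^{\Omega(d)}$ observations to learn a pure interaction of order $t$. We prove that after one boosting step $d^{3(t-1)+\varepsilon}$ observations suffice, with the usual splitting rule and the same tuning in both stages. The gain comes from the Monte Carlo error of the first forest, which leaves spurious main effects in the residuals on the interacting features. For parity we also determine which numbers of trees work. With subsamples of size $k\le\sqrt n$, boosting succeeds when the number of trees lies between $d^{t-1}$ and $k/d^{t-1}$, and both exponents are sharp. With too few trees or too many, including infinitely many, the boosted forest is asymptotically no better than a constant.

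## 1 Introduction

Random forests [Breiman 2001a] choose each split for its immediate effect on the squared error. This works well in high dimensions when the relevant features have marginal effects [Syrgkanis and Zampetakis 2020; Chi et al. 2022]. It works badly for a pure interaction such as $x_1x_2$, where neither feature looks useful until the other has been split. Tan, Klusowski and Balasubramanian (2024) proved that a forest then needs a sample size exponential in the number of features.

A standard way to improve a forest is to fit another one to its residuals [Breiman 2001b; Zhang and Lu 2012]. Ghosal and Hooker (2021) call the sum a *one-step boosted forest* and derive a central limit theorem and variance estimates for it. They explain the improvement as the removal of bias. Their analysis treats the randomness of the first forest as a nuisance, and replaces that forest by its expectation when forming the residuals.

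On this account one boosting step should be useless for a pure interaction. The first forest is nearly constant, so the second appears to face the same problem. We prove that this is true of the idealised estimator and false of the actual algorithm.

The reason is as follows. A few first-stage trees split on $x_1$ by chance. Since candidate features are drawn separately at each node, such a tree may find $x_2$ in one branch and miss it in the other. It then contains the term $\mathbf 1\{x_1=\pm1\}\,x_1x_2=(x_1x_2\pm x_2)/2$, which has a main effect. These main effects cancel in expectation, but not in a finite forest. What remains is invisible in the predictions, yet it can exceed the sampling noise in the splitting criterion. The second forest then splits on the interacting features whenever it is offered them.

The model and the forests are defined in §2. In §3 we state the results: a risk bound for a class of signals without main effects, and a sharp description of the role of the number of trees for parity. In §4 we compare these with earlier work, and §5 works through an example. All proofs are in Appendix A.

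## 2 Defining the Model and the Forests

The data $(X_i,Y_i)_{i=1}^n$ are i.i.d. copies of $(X,Y)$, where $X$ is uniform on $\{-1,1\}^d$ and $|Y|\le1$. A set $S\subseteq[d]$ of $s$ features is *relevant*: the pair $(X_S,Y)$ has a law that does not depend on $d$, and it is independent of the other features. We write $f(x)=\mathbb E[Y\mid X=x]$ and $\mu=\mathbb EY$. Every function on the cube has an expansion $g=\sum_U g_U\chi_U$, where $\chi_U(x)=\prod_{j\in U}x_j$. The risk of an estimator is $\mathcal R(F)=\mathbb E(F(X)-f(X))^2$, for an independent test point $X$.

Our trees are CART trees of depth $D$ with $m$ candidate features per node. A tree is fitted to responses $(r_i)_{i\in I}$ on a subsample $I$. Each node is a subcube $C$, which *fixes* some features and leaves the others *free*. Its *address* is the string of signs on the path from the root. To each address we attach an independent uniform ordering of $[d]$, whose first $m$ entries are the candidates.

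A node of depth less than $D$ is split on the candidate that most reduces the sum of squares, among those leaving both children non-empty. Equivalently, the split maximises the *score*

$$
\Delta_r(C,j)=\frac{|\operatorname{cov}_{I,C}(r,X_j)|}{\operatorname{var}_{I,C}(X_j)^{1/2}},
$$

where the moments are empirical over the points of $I$ in $C$. Ties go to the earlier candidate, and a node with no admissible candidate is a leaf. Leaves predict their mean response.

The first forest $\hat F^{(0)}$ averages $B$ trees fitted to the $Y_i$, on independent uniform subsamples of size $k$ drawn without replacement. The second forest $\hat F^{(1)}$ is built with the same $B,k,m,D$ and fresh orderings from the residuals $e_i=Y_i-\hat F^{(0)}(X_i)$. The one-step boosted forest is

$$
\hat F=\hat F^{(0)}+\hat F^{(1)}.
$$

Our results hold whether the second stage reuses the subsamples or draws new ones (Variants I and II of Ghosal and Hooker). Unless stated otherwise they also hold for out-of-bag residuals, where $e_i$ uses only the trees that omit observation $i$, or all trees if none does. When $B=\infty$, averages over trees mean expectations given the data.

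Finally, let $\check F$ be the idealised estimator analysed by Ghosal and Hooker. Its second stage is fitted to $Y_i-\varphi(X_i)$, where $\varphi(x)=\mathbb E\hat F^{(0)}(x)$.

## 3 Analysing Boosted Forests on Pure Interactions

### 3.1 The Assumption on the Signal

**Condition 1.** There is an integer $t\ge2$ such that $Y$ is independent of $X_V$ for every $V\subseteq S$ with $|V|<t$, while $f_U\neq0$ for some $U$ with $|U|=t$.

The *core* $S_0$ is the union of the sets $U$ with $|U|=t$ and $f_U\ne0$. Condition 1 covers the following cases.

- $Y$ is binary and $f$ is any non-constant function without main effects. Here $t$ is the lowest order of interaction, and independence holds because the conditional mean determines the conditional law.
- $Y$ is a non-zero sum of pairwise interactions $\sum_{j<l}a_{jl}X_jX_l$ plus independent noise. The symmetry $X\mapsto-X$ gives the condition with $t=2$.
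- The *parity model*: $s=t$, the law of $Y$ given $X$ depends only on $\chi_S(X)$, and $f=\mu+\theta\chi_S$ with $\theta\ne0$.

We say that $f$ is *greedy above its core* if, on every subcube $C$ that fixes $S_0$ and on which $f$ is not constant, some free feature $j$ has $\mathbb E[f(X)X_j\mid C]\ne0$. This is the sufficient impurity decrease condition of Chi et al. (2022), required only after the core has been found. It is automatic when $S_0=S$, as for any sum of interactions of order $t$.

### 3.2 Failure of One Forest and of Noise-Free Residuals

**Proposition 1.** Under Condition 1, for all choices of $B,k,m$ and $D$,

$$
\mathcal R(\hat F^{(0)})\ge \operatorname{var}f(X)-\frac{4s\log_2 n}{d-s+1}.
$$

In the parity model the same bound holds for $\check F$, with $12$ in place of $4$.

The first statement is a version of the lower bound of Tan, Klusowski and Balasubramanian (2024), and we claim no novelty for it. We include the short proof because it also gives the second statement. Both estimators need $n=2^{\Omega(d)}$ to improve on a constant by a fixed amount.

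### 3.3 Consistency after One Boosting Step

From now on $d\to\infty$, and the tuning parameters grow as follows.

**Condition 2.** We have $m=\lfloor\gamma d\rfloor$ for a fixed $\gamma\in(0,1]$, and $t\le D\le\sqrt{\log d}$. Also

$$
k=d^{\kappa+o(1)},\qquad n=d^{\nu+o(1)},\qquad B=d^{\beta+o(1)},
$$

with $0<\kappa<\nu$ and $\beta>0$. We write $\beta=\infty$ for $B=\infty$.

This allows a constant depth and the customary value $\gamma=1/3$.

**Theorem 1.** Assume Conditions 1 and 2 with $\gamma<1$ and

$$
t-1<\beta<\kappa-(t-1),\qquad \beta+\kappa\le\nu. \tag{3.1}
$$

Then

$$
\mathcal R(\hat F)\le \mathbb E\operatorname{var}\big(f(X)\mid X_{S_0}\big)+\mathbb P\big(\mathrm{Bin}(D,\gamma)<s\big)+o(1).
$$

If $f$ is greedy above its core, the first term can be dropped.

So when $D\to\infty$, the boosted forest does as well as the best function of the unknown core. Taking $\beta=t-1+\varepsilon/4$ and $\kappa=2(t-1)+\varepsilon/2$ gives the following separation.

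**Corollary 1.** Assume Condition 1, let $f$ be greedy above its core, and let $n=\lceil d^{3(t-1)+\varepsilon}\rceil$ with $\varepsilon>0$. There is a tuning, depending only on $d,t$ and $\varepsilon$, for which $\mathcal R(\hat F)\to0$. For every tuning, $\liminf\mathcal R(\hat F^{(0)})\ge\operatorname{var}f(X)$.

### 3.4 The Number of Trees

The upper limit on $B$ in (3.1) is unusual, since the risk of an ordinary forest can only decrease as trees are added. For parity it is necessary.

Let $G_1,\dots,G_t$ be independent geometric variables on $\{1,2,\dots\}$, where $G_r$ has success probability $1-(1-\gamma)^r$. Put

$$
q_D=\mathbb P(G_1+\dots+G_t>D).
$$

Then $q_D<1$ for $D\ge t$, and $q_D$ decays exponentially in $D$.

**Theorem 2.** Consider the parity model under Condition 2, with $\nu\ge2\kappa$.

(a) If $\gamma<1$ and $t-1<\beta<\kappa-(t-1)$, then $\mathcal R(\hat F)=\theta^2q_D^2+o(1)$.

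(b) If $\beta<t-1$, then $\mathcal R(\hat F)\to\theta^2$.

(c) If $\kappa-(t-1)<\beta\le\infty$, then $\mathcal R(\hat F)\to\theta^2$.

(d) If $\gamma=1$ and the residuals are in-bag, then $\mathcal R(\hat F)\to\theta^2$ for every $\beta$.

Here $\theta^2$ is the risk of the best constant. The three failures have different causes. In (b) no first-stage tree meets the interaction. In (c) the spurious main effects are averaged down below the sampling noise. In (d) every feature is a candidate, so sibling nodes complete the interaction together and leave no main effect.

## 4 Further Discussions

### 4.1 Comparison with Earlier Results

The closest result is that of Tan, Klusowski and Balasubramanian (2024). They show that greedy trees and forests need exponentially many observations unless $f$ has the merged-staircase property of Abbe, Boix-Adserà and Misiakiewicz (2022). No signal satisfying Condition 1 has that property. Theorem 1 shows that the lower bound does not survive one residual refit. We know of no earlier polynomial guarantee for such signals using a bounded number of stages of unmodified CART forests. Our Lemma 1 adapts their idea of coupling a tree to one in which the features are exchangeable.

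Existing remedies for pure interactions change the algorithm. They use richer splits [Hornung and Boulesteix 2022; Blum et al. 2024], reweight the features [Basu et al. 2018], or reweight the observations to create marginal effects [Page and Ray 2003]. In our setting the marginal effects arise without intervention. Hang et al. (2021) give rates for boosted ensembles whose partitions ignore the response, so feature discovery plays no part there.

There is a parallel with Dandi et al. (2024), who show that reusing a batch lets gradient descent on two-layer networks pass the staircase barrier. Symmetric targets such as parity are an exception in their analysis. Here the Monte Carlo error breaks the symmetry.

Ghosal and Hooker (2021) assume, in their Condition 1, that $\hat F-\check F$ is negligible. Under Theorem 2(a) with $D\to\infty$, the estimator $\hat F$ is consistent while $\check F$ is no better than a constant, so that assumption fails. This does not contradict their central limit theorem, which is conditional on the assumption and also takes $B\gg n$. Theorem 2 further shows that two familiar facts about forests do not extend to boosted forests. One is that more trees never increase the squared error [Probst and Boulesteix 2018]. The other is that a large forest has nearly the risk of the infinite one [Scornet 2016].

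### 4.2 Extensions and Limitations

The results are asymptotic and concern binary features, shallow trees and small subsampling fractions. They say nothing about fully grown trees. The exponent in Corollary 1 is not claimed to be optimal, and exhaustive search over small trees needs only $O(\log d)$ observations. Theorem 2 does not treat the endpoints of the window.

For a binary response with $f=(x_1x_2+x_3x_4x_5x_6)/2$, Theorem 1 only guarantees a risk as small as that of the first term alone. We do not know whether a number of boosting steps depending only on $s$ can learn every function of $s$ features from polynomially many observations.

## 5 A Worked Example

Take $f=x_1x_2$, $\gamma=1/3$, $k=d^3$ and $n=d^6$. The orders of magnitude behind Theorem 2 are as follows, ignoring factors $d^{o(1)}$. About $B/d$ first-stage trees split on a relevant feature. Each may contribute a main effect of size $1/B$ with a random sign, for a total of $(Bd)^{-1/2}$. The noise in a second-stage score is $k^{-1/2}$. The main effects therefore exist and are detectable when $d\ll B\ll d^2$.

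In this example $q_D=\frac52(\frac23)^D-\frac32(\frac49)^D$. Theorem 2 gives the following limiting risks, where a constant has risk $1$. These are evaluations of the formula, not simulations.

| Trees per stage | $D=2$ | $D=5$ | $D=10$ |
|---|---|---|---|
| $B=d^{1/2}$ | 1 | 1 | 1 |
| $B=d^{3/2}$ | 0.664 | 0.092 | 0.0018 |
| $B=d^{5/2}$ or $B=\infty$ | 1 | 1 | 1 |

## 6 Conclusion

One boosting step can reduce the sample size that a random forest needs from exponential to polynomial in the dimension. In the problems studied here the first forest explains a vanishing fraction of the signal. Its contribution is to mark the relevant features in the residuals, where a greedy second stage can detect them. For parity those marks are Monte Carlo error, and averaging over too many trees erases them.

## A Proofs

### A.1 Notation and Standard Results

We write $a\preceq b$ if $a\le d^{o(1)}b$, with a deterministic $o(1)$ that is uniform over features, nodes and trees. In particular $(K\log^2d)^D\preceq1$ for any constant $K$. "With high probability" (w.h.p.) means with probability tending to one.

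There are $\exp(O(\log^{3/2}d))$ sets of at most $2D$ features, and the same bound holds for subcubes of depth at most $D$. We may therefore take union bounds over them, and over trees and observations, for events of probability $\exp(-c\log^2d)$. Put

$$
\rho=d^{-(t-1)},\qquad B_*=\min(B,\lfloor n/k\rfloor).
$$

Condition 2 makes $B_*$ at least a positive power of $d$. Outside Proposition 1, we take $B<\infty$ until the last paragraph of §A.5.

We use three published results.

**(B)** [Hoeffding 1963, §5; Arcones and Giné 1993.] Let $W$ be a U-statistic of order $k$ on $n$ i.i.d. observations, with a symmetric kernel satisfying $|h|\le1$ and $\mathbb Eh^2\le v$. Then
$$\mathbb P(|W-\mathbb Eh|>y)\le2\exp\{-\lfloor n/k\rfloor y^2/(2v+4y/3)\}.$$

**(KR)** [Rogozin 1961.] Let $Q(\zeta,\lambda)=\sup_a\mathbb P(a\le\zeta\le a+\lambda)$. For independent $\zeta_i$ and an absolute constant $K$,
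$$Q\Big(\sum_i\zeta_i,\lambda\Big)\le K\Big\{\sum_i(1-Q(\zeta_i,\lambda))\Big\}^{-1/2}.$$

**(F)** [Feller 1943.] Let $W$ be a sum of independent centred variables, each bounded by $\lambda$, with $\operatorname{var}W=1$. Let $\bar\Phi$ be the standard normal tail. Then $\mathbb P(W>z)/\bar\Phi(z)\to1$ uniformly as $\lambda z^3\to0$ with $z\ge1$.

Let $\|g\|_{\rm sp}=\sum_U|g_U|$. This norm is submultiplicative, dominates $\|g\|_\infty$, and equals $1$ for the indicator of a subcube. If $g$ is constant on the leaves of a tree, then $g$ has degree at most $D$ and $\|g\|_{\rm sp}\le2^D\|g\|_\infty$. Moreover $g_U=0$ unless the tree splits on every member of $U$.

Let $\mathbb E_I$ be the average over a subsample and put $\delta=k^{-1/2}\log d$. Call $I$ *regular* if

$$
|(\mathbb E_I-\mathbb E)\,Y^a\chi_U(X)|\le\delta\qquad\text{for }a=0,1,2\text{ and }|U|\le2D.
$$

By Hoeffding's inequality, a subsample is irregular with probability at most $\exp(-\frac13\log^2d)$ for large $d$. So w.h.p. all subsamples in both stages are regular. On a regular subsample,

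$$
|(\mathbb E_I-\mathbb E)\,Y^ag(X)|\le\delta\|g\|_{\rm sp} \tag{A.1}
$$

for every $g$ of degree at most $2D$, including functions chosen from the data. In such expressions $\mathbb E$ integrates over a new $(X,Y)$ only.

We record the consequences of (A.1) for a regular subsample. Every subcube of depth at most $D$ is non-empty, so all leaves have depth $D$. If $C$ has depth less than $D$ and $j$ is free, then $1-\operatorname{var}_{I,C}(X_j)\preceq1/k$. If also $r_i=Y_i-g(X_i)+\xi_i$, where $g$ has degree at most $D$ and $\|g\|_{\rm sp}\preceq1$, then

$$
\Big|\,\Delta_r(C,j)-\big|\mathbb E[(f-g)X_j\mid C]\big|\,\Big|\preceq k^{-1/2}+\max_i|\xi_i|. \tag{A.2}
$$

To see this, apply (A.1) to $\mathbf 1_C$, $X_j\mathbf 1_C$, $g\mathbf 1_C$ and $gX_j\mathbf 1_C$, and divide by $\mathbb E_I\mathbf 1_C\ge2^{-D}$.

For a tree $T$ from either stage, let $\bar T(x)$ be the population mean of $f$ on the leaf containing $x$. A first-stage tree on a regular subsample satisfies

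$$
\|T-\bar T\|_\infty\preceq k^{-1/2}. \tag{A.3}
$$

### A.2 Rare Splits and the Proof of Proposition 1

For a first-stage tree $T$ and $V\subseteq S$ with $|V|<t$, let $T^V$ be grown from the same subsample and orderings, ignoring all candidates in $S\setminus V$. By Condition 1, the features in $V\cup S^c$ are i.i.d. signs that are jointly independent of $Y$. Hence:

- the law of $T^V$ is invariant under permutations of $V\cup S^c$;
- any path from the root of $T$ that uses only features in $V\cup S^c$ is also a path of $T^V$.

*Proof of Proposition 1.* Suppose the first relevant feature on the path of the test point $X$ in $T$ is $j$. Then $j$ lies on the path of $X$ in $T^{\{j\}}$. Given that tree, the mean length of this path is the entropy in bits of the leaf containing $X$. This is at most $\log_2n$ because leaves are non-empty. By invariance, the leaf of $X$ in $T$ fixes a relevant feature with probability at most

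$$
p=\frac{s\log_2n}{d-s+1}.
$$

The function $f-\mu$ has mean zero on every other leaf, so $|\mathbb E[(f(X)-\mu)T(X)]|\le2p$. Any estimator $F$ satisfies

$$
\mathcal R(F)\ge\operatorname{var}f(X)-2\,\mathbb E[(f(X)-\mu)F(X)],
$$

and the first claim follows.

In the parity model, the law of the data is unchanged by reversing the sign of one irrelevant feature or of two relevant features. Hence $\varphi$ is a function of $\chi_S$. The response $Y-\varphi(X)$ is therefore independent of $X_{\{j\}\cup S^c}$ for each $j\in S$, and it is bounded by $2$. The same argument applies to the second stage of $\check F$, with $4p$ in place of $2p$. ∎

Call a first-stage tree *lucky* if one of its nodes fixes $t-1$ relevant features. If $T$ is not lucky, then $\bar T\equiv\mu$.

**Lemma 1.** Under Conditions 1 and 2, a first-stage tree has the following properties.

(a) For $1\le r<t$, the probability that some node fixes $r$ relevant features is $\preceq d^{-r}$.

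(b) The probability that it splits on a given feature is $\preceq1/d$. The probability that it is lucky and splits on a given irrelevant feature is $\preceq\rho/d$.

(c) Let $\gamma<1$, let $V\subseteq S$ with $|V|=t-1$, and let $a\in\{-1,1\}^V$. With probability $\succeq\rho$, the tree has a node of depth $D-1$ whose constraints on relevant features are exactly $x_V=a$.

*Proof.* (a) Given that an address exists in $T^V$, the features on its path form a uniform sequence of distinct elements of $V\cup S^c$. If $|V|=r$, they include $V$ with probability at most $(D/(d-s))^r$. A node of $T$ whose fixed relevant features are exactly $V$ is also a node of $T^V$. Now sum over $V$ and over the fewer than $2^{D+1}$ addresses.

(b) For a relevant feature use (a) with $r=1$. The other claims hold because the irrelevant features are exchangeable and a tree has fewer than $2^D$ splits.

(c) List $V$ in some order, and fix an address $w$ of length $D-1$ that begins with the signs $a$. Let $E$ be the event that no proper prefix of $w$ has a candidate in $S\setminus V$. For large $d$ we have $\mathbb P(E)\ge((1-\gamma)^s/2)^D\succeq1$.

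On $E$ the paths to $w$ in $T$ and $T^V$ agree. They exist if the subsample is regular, an event independent of $E$. The event $E\cap\{w\text{ exists in }T^V\}$ is invariant under permutations of $V\cup S^c$. Given this event, the first $t-1$ features on the path are those of $V$, in the listed order, with probability at least $\rho$. ∎

### A.3 The Size of the First Forest

**Lemma 2.** Let $h$ be a function of a first-stage tree with $|h|\le1$ and $\mathbb Eh^2\le v$, and let $\bar h$ be its average over the forest. Put $L=\log^2d$. With probability at least $1-6e^{-L}$,

$$
|\bar h-\mathbb Eh|\le K\big(\sqrt{vL/B_*}+L/B_*\big),
$$

where $K$ is an absolute constant.

*Proof.* The conditional expectations $W_1$ and $W_2$ of $h$ and $h^2$ given the data are U-statistics. Their kernels are bounded by $1$ and have second moment at most $v$. By (B), outside an event of probability $4e^{-L}$, the stated bound holds for $|W_1-\mathbb Eh|$, and $W_2\le K(v+L/B_*)$. Given the data the trees are i.i.d., so the ordinary Bernstein inequality bounds $|\bar h-W_1|$ in the same way. ∎

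Let $H=B^{-1}\sum_b\bar T_b$, the average being over the first stage. Let $\pi_i$ be the fraction of first-stage subsamples that contain $i$.

**Lemma 3.** Under Conditions 1 and 2, w.h.p. all of the following hold.

(a) $\|\hat F^{(0)}-H\|_{\rm sp}\preceq k^{-1/2}$ and $\|H-\mu\|_{\rm sp}\preceq\rho+1/B_*$.

(b) $|(\hat F^{(0)}-H)_U|\preceq k^{-1/2}(1/d+1/B_*)$ for every $U\ne\emptyset$.

(c) $|H_U|\preceq\sqrt{\rho/(dB_*)}+1/B_*$ for every $U\not\subseteq S$.

(d) $\max_i\pi_i\preceq1/B_*$.

*Proof.* By Lemmas 1 and 2, the fraction of lucky trees is $\preceq\rho+1/B_*$, and the fraction that split on any one feature is $\preceq1/d+1/B_*$. With (A.3) this gives (a) and (b).

For (c) we may assume $|U|\le D$. Take an irrelevant $l\in U$ and put $h=\bar T_U$. Reversing the sign of feature $l$ shows that $\mathbb Eh=0$. Also $h=0$ unless the tree is lucky and splits on $l$, so $\mathbb Eh^2\preceq\rho/d$. Now apply Lemma 2.

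Part (d) is Bernstein's inequality for $B\pi_i\sim\mathrm{Bin}(B,k/n)$. ∎

Write $e_i=Y_i-\hat F^{(0)}(X_i)+\xi_i$. For in-bag residuals $\xi_i=0$. For out-of-bag residuals,

$$
|\xi_i|\le\pi_i\max_{b,b'}\|T_b-T_{b'}\|_\infty\le2\pi_i. \tag{A.4}
$$

By Lemma 3, both $\|\hat F^{(0)}-\mu\|_\infty$ and $\max_i|e_i-(Y_i-\mu)|$ are $o(1)$ w.h.p. So by (A.1), w.h.p. and uniformly over the second-stage trees $T'$,

$$
\|\hat F^{(0)}+T'-\bar T'\|_\infty=o(1). \tag{A.5}
$$

It remains to find the second-stage partitions. Since $|\hat F|\le3$, events of probability $o(1)$ contribute $o(1)$ to the risk.

### A.4 Spurious Main Effects and the Proof of Theorem 1

In this section we assume (3.1) and $\gamma<1$, so that $B_*=d^{\beta+o(1)}$. Put $\alpha=\sqrt{\rho/B}$.

**Lemma 4.** Fix $\eta>0$. W.h.p.,

$$
\big|\mathbb E[(f-H)X_j\mid R]\big|\ge d^{-\eta}\alpha
$$

for every $j\in S_0$ and every subcube $R$ that fixes only relevant features and leaves $j$ free.

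*Proof.* There are boundedly many pairs $(j,R)$, so fix one. Choose $U\ni j$ with $|U|=t$ and $f_U\neq0$, and put $V=U\setminus\{j\}$. Choose $a\in\{-1,1\}^V$ compatible with $R$. Call a first-stage node *critical* if it is as in Lemma 1(c).

Let $\mathcal G$ be generated by the data, the subsamples, and the first-stage orderings at depths less than $D-1$. By (3.1), $B_*\rho$ is at least a positive power of $d$. Lemmas 1(c) and 2 then show that w.h.p. the number $N$ of trees with a critical node satisfies $N\succeq B\rho$. Both this event and regularity are $\mathcal G$-measurable. We condition on $\mathcal G$ and assume both.

Write

$$
B\,\mathbb E[HX_j\mid R]=\sum_{b}\sum_A\zeta_{b,A},\qquad \zeta_{b,A}=\mathbb E[\bar T_bX_j\mathbf 1_A\mid R],
$$

where $A$ runs over the nodes of depth $D-1$ in tree $b$. Each $\zeta_{b,A}$ depends only on the ordering at that node, so these variables are conditionally independent. At a critical node, consider two outcomes.

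- No relevant feature is a candidate, which has probability $(1-\gamma)^s+o(1)$. Both leaves then fix only $t-1$ relevant features. So $\bar T_b=\mu$ on $A$, and $\zeta_{b,A}=0$.
- The only relevant candidate is $j$, which has probability $\gamma(1-\gamma)^{s-1}+o(1)$. By (A.2) its score is $|f_U|+o(1)$, while irrelevant scores are $o(1)$, so $j$ is chosen. Then $\bar T_b=\mu+f_U\chi_V(a)x_j$ on $A$, and $|\zeta_{b,A}|=|f_U|\,\mathbb P(A\mid R)\ge|f_U|2^{-D}$.

Put $\lambda=|f_U|2^{-D-1}$. Then $Q(\zeta_{b,A},\lambda)\le1-c$ at every critical node, for a constant $c>0$. Cover an interval of length $2B\alpha d^{-\eta}$ by intervals of length $\lambda$ and apply (KR). The conditional probability that the claim fails is at most

$$
\Big(\frac{2B\alpha d^{-\eta}}{\lambda}+1\Big)\frac{K}{\sqrt{cN}}\preceq d^{-\eta}+(B\rho)^{-1/2},
$$

because $B\alpha=\sqrt{B\rho}$. This tends to zero. ∎

*Proof of Theorem 1.* Put $\psi=\sqrt{\rho/(dB)}+1/B+k^{-1/2}$. By (3.1) there is an $\eta>0$ such that, for large $d$,

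$$
\frac\psi\alpha=d^{-1/2}+(B\rho)^{-1/2}+\Big(\frac{B}{k\rho}\Big)^{1/2}\le d^{-2\eta}. \tag{A.6}
$$

Let $\Omega$ be the event that all subsamples are regular and the conclusions of Lemmas 3 and 4 hold, with this $\eta$. It has high probability and does not involve the second-stage orderings. We condition on everything except those orderings, and work on $\Omega$.

Let $C$ be a subcube of depth less than $D$ that fixes the features $J$, and let $j$ be free. By (A.2) with $g=H$, together with (A.4) and Lemma 3, the score $\Delta_e(C,j)$ differs by $\preceq\psi$ from the absolute value of

$$
\mathbb E[(f-H)X_j\mid C]=\sum_{W\subseteq J}(f-H)_{W\cup\{j\}}\,\chi_W(C).
$$

Here $\chi_W(C)$ is the constant value of $\chi_W$ on $C$. By Lemma 3(c), the terms with $W\cup\{j\}\not\subseteq S$ contribute $\preceq\psi$ in total. If $j$ is irrelevant there are no other terms, so its score is $\preceq\psi$. If $j$ is relevant, the other terms sum to $\mathbb E[(f-H)X_j\mid R]$, where $R$ keeps only the constraints of $C$ on relevant features.

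Call a free feature $j$ *active* at $C$ if $j\in S_0$ or $\mathbb E[fX_j\mid C]\ne0$. In the first case its score is at least $d^{-\eta}\alpha/2$, by Lemma 4 and (A.6). In the second case its score is bounded away from zero, since $\mathbb E[fX_j\mid C]$ takes finitely many values and $\|H-\mu\|_\infty=o(1)$. In both cases it beats every irrelevant feature. Thus, for large $d$,

$$
\text{a second-stage node with an active candidate splits on a relevant feature.} \tag{A.7}
$$

By (A.5) and Jensen's inequality, $\mathcal R(\hat F)$ is at most $o(1)$ plus the expected variance of $f$ on the leaf of $X$ in a second-stage tree. Leaves that fix all of $S_0$ contribute at most $\mathbb E\operatorname{var}(f\mid X_{S_0})$, because $\mathbb E[f\mid X_{S_0}]$ is constant on them. On any other leaf the variance is at most $1$.

Now follow the path of a fixed point $x$. At each level, before drawing the ordering, designate a free core feature, or an arbitrary feature if there is none. The number of levels at which the designated feature is a candidate is $\mathrm{Bin}(D,m/d)$. If the leaf still has a free core feature, then by (A.7) each of these levels made a relevant split, so there were fewer than $s$ of them. This has probability at most $\mathbb P(\mathrm{Bin}(D,\gamma)<s)+O(D/d)$, which proves the first bound.

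If $f$ is greedy above its core, designate an active feature instead. When $f$ is not constant on the leaf, it is not constant on any ancestor, so every ancestor has an active feature. The same count bounds the probability of this event, and all other leaves have variance zero. ∎

### A.5 The Proof of Theorem 2

*Part (a).* Here $\beta<\kappa\le\nu-\kappa$, so (3.1) holds. Every free relevant feature is active. By (A.7), a node with $r$ free relevant features splits on one of them exactly when one is a candidate. This has probability $1-(1-\gamma)^r+O(1/d)$.

Hence, with the conditioning used above, the leaves containing $x$ fail to fix $S$ independently across second-stage trees, each with probability $q_D+o(1)$. We have $\bar T'(x)=\mu$ on failure and $\bar T'(x)=f(x)$ otherwise. By (A.5), $|\hat F(x)-f(x)|$ is $|\theta|$ times the proportion of failures, up to $o(1)$. Since $B\to\infty$, part (a) follows.

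For the other parts, call a subcube *blind* if it has depth less than $D$ and fixes no relevant feature.

**Lemma 5.** Consider one second-stage tree. Suppose that for some $c>0$, w.h.p.,

$$
|\Delta_e(C,j)-\Delta_Y(C,j)|\le d^{-c}k^{-1/2}\quad\text{for all blind }C\text{ and free }j, \tag{A.8}
$$

both scores being computed on its subsample. Then w.h.p. the tree splits on no relevant feature.

*Proof.* Let $N_C$ be the number of subsample points in $C$, and let $\bar Y_C$ and $\hat\sigma_C^2$ be the empirical mean and variance of their responses. Call a blind $C$ *typical* if $N_C\ge k2^{-D}$ and $\hat\sigma_C^2\ge\frac12\operatorname{var}Y$. On a regular subsample every blind subcube is typical. For typical $C$ put

$$
Z(C,j)=\frac{\big|\sum_{i\in I:\,X_i\in C}X_{ij}(Y_i-\bar Y_C)\big|}{\hat\sigma_C\sqrt{N_C}}.
$$

Condition on the responses and on the features fixed by $C$. The $Z(C,j)$ for free irrelevant $j$ are then i.i.d. Each is the absolute value of a weighted sum of independent signs, with unit variance and weights $\preceq k^{-1/2}$. By Condition 1, a relevant $j$ has this same law given the responses and all irrelevant features.

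Define $u\sim\sqrt{2\log d}$ by $2d\bar\Phi(u)=\log^2d$. By (F), these conditional laws satisfy

$$
\mathbb P(Z>u)=(1+o(1))\frac{\log^2d}{d},\qquad \mathbb P(Z>u-1/u)=(\mathrm e+o(1))\frac{\log^2d}{d}. \tag{A.9}
$$

Let the *shortlist* of $C$ consist of the free $j$ with $Z(C,j)>u-1/u$. By binomial tail bounds and a union bound, w.h.p. both of the following hold for every blind $C$.

1. $C$ is typical and its shortlist has at most $6\log^2d$ irrelevant features.
2. The candidate set at every address contains a free irrelevant $l$ with $Z(C,l)>u$.

Suppose the tree splits a blind node $C$ on $j$. With $l$ as in property 2, (A.8) gives $\Delta_Y(C,j)\ge\Delta_Y(C,l)-2d^{-c}k^{-1/2}$. Multiply by $\sqrt{N_C}/\hat\sigma_C=O(\sqrt k)$ and use $1-\operatorname{var}_{I,C}(X_j)\preceq1/k$. This yields $Z(C,j)>u-1/u$ for large $d$. So every split of a blind node is on its shortlist.

Let $\mathcal N$ be the family of blind subcubes that can be reached from the root by splitting on irrelevant shortlisted features. Both $\mathcal N$ and property 1 are determined by the responses and the irrelevant features. Under property 1, $|\mathcal N|\le(13\log^2d)^D\preceq1$. By (A.9), the conditional probability that some member of $\mathcal N$ has a relevant feature on its shortlist is $\preceq1/d$. Outside this event, induction on the depth shows that every internal node of the tree lies in $\mathcal N$ and is split on an irrelevant feature. ∎

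*Parts (b), (c) and (d).* It suffices to verify (A.8). Lemma 5 then gives $\bar T'\equiv\mu$ w.h.p. for a second-stage tree. By (A.5) and Jensen's inequality, $\mathbb E(\hat F(X)-\mu)^2\to0$, and so $\mathcal R(\hat F)\to\theta^2$.

Call a quantity *negligible* if it is at most $d^{-c}k^{-1/2}$ for some $c>0$. Let $\mathcal U$ be the family of sets $U$ with $1\le|U|\le D$ and $|U\cap S|\le1$. Let $g$ be $\hat F^{(0)}$ with its constant coefficient removed, noting that scores do not change when a constant is added to the responses.

For blind $C$, the functions $\mathbf 1_C$ and $X_j\mathbf 1_C$ have norm $\|\cdot\|_{\rm sp}=1$, and their expansions involve only sets in $\mathcal U\cup\{\emptyset\}$. Applying (A.1) to their products with $g$ gives

$$
|\Delta_e(C,j)-\Delta_Y(C,j)|\preceq\max_{U\in\mathcal U}|g_U|+\delta\|g\|_{\rm sp}+\max_i|\xi_i|.
$$

By Lemma 3(a) and (b), both $\delta\|g\|_{\rm sp}$ and $\max_{\mathcal U}|g_U-H_U|$ are negligible w.h.p. It remains to show the same for $\max_{\mathcal U}|H_U|$ and $\max_i|\xi_i|$.

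*Case (b).* The expected number of lucky trees is $\preceq B\rho$, which is a negative power of $d$. So w.h.p. there are none, and $H\equiv\mu$. Then (A.3), (A.4) and Lemma 3(d) give $\max_i|\xi_i|\preceq k^{-1/2}/B_*$.

*Case (c).* By case (b) we may assume $\beta\ge t-1$. Together with $\beta>\kappa-(t-1)$, this gives $\beta>\kappa/2$. Since also $\nu-\kappa\ge\kappa$, both $1/B_*$ and $\sqrt{\rho/B_*}$ are negligible. This handles the $\xi_i$ by (A.4), and the sets $U\not\subseteq S$ by Lemma 3(c).

The remaining sets are $U=\{j\}$ with $j\in S$. Reversing the signs of $j$ and of one other relevant feature shows that $\mathbb E\bar T_U=0$. Only lucky trees have $\bar T_U\ne0$, so Lemma 2 gives $|H_U|\preceq\sqrt{\rho/B_*}+1/B_*$.

*Case (d).* Here $\xi_i=0$. By (A.2), on a regular subsample every internal first-stage node that fixes exactly $t-1$ relevant features is split on the remaining one. Take a leaf that fixes all of $S$, and let $A$ be the ancestor at which the $(t-1)$th relevant split was made. Both children of $A$ are internal, so both are split on the last relevant feature, and $\bar T=f$ on all of $A$.

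Hence $\bar T-\mu$ is a sum of terms $\theta\chi_S\mathbf 1_A$, where each $A$ leaves two relevant features free. Every set in the expansion of such a term contains both of these features. So $H_U=0$ for all $U\in\mathcal U$.

Finally let $B=\infty$ in (c) or (d). Lemma 2 holds with $\bar h=W_1$, and $\pi_i=k/n$. The subsamples need not all be regular, but by Markov's inequality the irregular ones w.h.p. form a fraction at most $\exp(-\frac14\log^2d)$. Every first-stage tree has $\|T\|_{\rm sp}\le2^D$ and $\|\bar T\|_{\rm sp}\le2^D$, so these subsamples change the first-stage bounds above by less than any power of $1/d$. The second-stage argument involves a single randomly drawn tree, whose subsample is regular w.h.p., and is unchanged. ∎
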